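\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\LC}{\mathcal{LC}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\eps}{\epsilon}

\title{Robust Proper Learning of Log-concave Distributions\\ from a Single Histogram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diakonikolas, Kane and Stewart proved that log-concave distributions on $\R$ or $\Z$ can be learned properly, to total variation error $O(\opt)+\eps$, from $n=O(\eps^{-5/2})$ samples in time $\widetilde O(n^{8/5})$. Here $\opt$ is the distance from the target to the log-concave family. We give a short, self-contained proof of this theorem.

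Our algorithm builds one histogram with $O(\eps^{-1/2})$ bins, placed according to prescribed sample quantiles, and fits a log-concave function to its bin masses. It needs no auxiliary learning algorithm and no VC theory, and it treats both domains at once. The running time also improves, to $\widetilde O(n^{7/5})$.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

In density estimation we observe independent samples from an unknown distribution and must approximate it, usually with some model family in mind. An estimator is \emph{proper} if its output lies in the family. It is \emph{robust}, or agnostic, if it competes with the best member of the family even when the target lies outside it. One would like both properties, together with optimal sample size and small running time.

The log-concave family is a natural test case. It contains the Gaussian, exponential, uniform, binomial and Poisson laws, among many others. It is infinite-dimensional and not convex, so neither enumeration nor a direct convex program finds its closest member efficiently. Diakonikolas, Kane and Stewart~\cite{DKS16} nevertheless met all four requirements for this family. The purpose of this paper is to reach their theorem by a more elementary route.

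\subsection{Our Results and Comparison to Prior Work}

Throughout, the domain $D$ is either $\R$ with Lebesgue measure or $\Z$ with counting measure.

\begin{definition}
We call $g:\R\to\R_+$ \emph{log-concave} if $g=e^{-\phi}$ for a convex $\phi:\R\to(-\infty,\infty]$. We call $g:\Z\to\R_+$ log-concave if its support is an interval and $g(x)^2\ge g(x-1)g(x+1)$ for every $x$. The set of log-concave probability densities on $D$ is written $\LC(D)$.
\end{definition}

\begin{theorem}[Main Result]\label{thm:main}
Let $f$ be any density on $D\in\{\R,\Z\}$, and put $\opt=\inf_{g\in\LC(D)}\dtv(f,g)$. From $\eps\in(0,1)$ and $n=O(\eps^{-5/2})$ samples of $f$, one can compute in time $\widetilde O(n^{7/5})$ a density $\hat h\in\LC(D)$ that satisfies $\dtv(\hat h,f)\le O(\opt)+\eps$ with probability at least $9/10$.
\end{theorem}

With $8/5$ in place of $7/5$, this is the main theorem of~\cite{DKS16}. The proof there has two stages. The first obtains a non-proper hypothesis from the piecewise polynomial learner of~\cite{ADLS17}, which rests on the VC inequality, a greedy merging procedure and convex programming. A separate piecewise linear approximation theorem shows that this stage uses few samples. The second stage makes the hypothesis log-concave by a shortest path computation. It requires another approximation theorem, a rounding scheme for slopes, and a numerical routine for the $L_1$ distance between a linear and an exponential function.

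Our proof uses none of these results. Counting samples in bins replaces the first stage, and a single approximation lemma serves both the statistical and the algorithmic part of the argument.

\subsection{Related Work}

\paragraph{Learning Log-concave Distributions.}
Piecewise linear approximation underlies the non-proper learners of~\cite{CDSS14,ADLS17} and their recent extension to Hellinger distance~\cite{CL26}. On $\R$, Baraud, Halconruy and Maillard~\cite{BHM22} obtain the rate $n^{-2/5}$ with a robust proper estimator. It is defined by a min-max problem over the whole family, and we know of no running time bound for it. Estimation from binned data is studied in~\cite{DJS26}, where it is noted that bin masses do not determine a log-concave density exactly.

\paragraph{Sources of the Ideas.}
From~\cite{DKS16} we keep the plan of optimizing over piecewise exponential functions by dynamic programming, with logarithmic values on a grid scaled by an interquantile range. Our estimator is of minimum distance type~\cite{DL01}, and its use of unequal bins is in the spirit of Birg\'e's histogram for monotone densities~\cite{Bir87}. Hao, Jain, Orlitsky and Ravindrakumar~\cite{HJOR20} use partitions at order statistics for non-proper learning. They also control a linear function by its masses on the two halves of an interval, as we do in Proposition~\ref{prop:bins}. Charging interpolation error to a change of slope is classical in convex approximation~\cite{Dud74}. Building optimal convex chains in order of slope is a standard technique of computational geometry; see~\cite{CK80,EORW92}.

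\subsection{Overview of our Techniques}

Let $k\approx\eps^{-1/2}$. We cut the domain at the sample quantiles of levels $\frac12(j/k)^3$, counted from both ends, and halve each resulting cell. The masses of these $O(k)$ bins can be estimated to total error $O(\eps)$ from $k/\eps^2$ samples.

The main point is that these masses are all we need. If two log-concave functions both match them to within $\delta\ge k^{-2}$, then they are $O(\delta)$-close in $L_1$. The reason is that \emph{every} such function $g$ is nearly linear on these same cells. Indeed, on a cell of mass $p$, the error of linear approximation is governed by $p^2$ times the increase of $(1/g)'$ across the cell. This derivative is monotone, and it is $O(1/v)$ in absolute value wherever both tails have mass at least $v$. Our quantiles give $p=O(v^{2/3}/k)$, so the errors add up to $O(k^{-2})\int_1^\infty r^{-4/3}\,dr$.

There is therefore no need to search for breakpoints. It remains to choose heights above the cut points, which we do in one pass through a list of segments sorted by slope.

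\subsection{Organization}
Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:proof} contains the proof, and Section~\ref{sec:disc} discusses what the argument leaves open.

\section{Preliminaries}\label{sec:prelim}

For $A\subseteq\R$, we write $|A|$ for the measure of $A\cap D$ and $g(A)$ for the integral of $g$ over $A\cap D$. The $L_1$ norm on $A\cap D$ is $\|\cdot\|_1^A$, and $\dtv(f,g)=\frac12\|f-g\|_1$. A log-concave function on $\Z$ extends to one on $\R$ by interpolating its logarithm linearly, and derivatives refer to this extension. All implied constants are absolute. Arithmetic operations, comparisons, rounding, $\exp$ and $\ln$ have unit cost; see also the remark that ends Section~\ref{sec:proof}.

The smaller tail of $g$ at $x$ is denoted by
\[
\tau_g(x)=\min\{g((-\infty,x]),\ g([x,\infty))\}.
\]
We will use the following standard fact.

\begin{lemma}\label{lem:height}
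If $g\in\LC(D)$ and $M=\sup g$, then $g(y)\ge M\tau_g(y)$ for all $y\in D$.
\end{lemma}
\begin{proof}
For $x\le y$ in $D$ and $t\ge0$, log-concavity gives $g(x)g(y+t)\le g(y)g(x+t)$. Integrating over $t\ge 0$ in $D$ yields $g(x)\,g([y,\infty))\le g(y)$. For $x\ge y$, use the other tail.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}: Our Algorithm and its Analysis}\label{sec:proof}

\subsection{Choosing the Bins}\label{sec:bins}

Let $k$ be an even integer, larger than a suitable absolute constant, and let $m=k^5$. Define $u_j=\frac12(j/k)^3$ and $u_{2k-j}=1-u_j$ for $0\le j\le k$. Then, for $1\le j\le 2k$,
\begin{equation}\label{eq:gaps}
\frac{i^2}{2k^3}\le u_j-u_{j-1}\le\frac{3i^2}{2k^3},\qquad\text{where } i=\min\{j,\,2k+1-j\}.
\end{equation}

Draw $m$ samples. For $0<j<2k$, the \emph{knot} $x_j$ is the $(mu_j)$-th smallest of them; knots may coincide. The \emph{cells} are the nonempty sets $(x_j,x_{j+1})\cap D$. We split each cell at its midpoint into two \emph{halves}, giving the midpoint to the left half. The \emph{bins} are these halves, the singletons $\{x_j\}$, and the two half-lines outside $[x_1,x_{2k-1}]$. They form a partition $\B$ of $D$ into at most $6k$ sets. For a function or signed measure $w$, put
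\[
\|w\|_\B=\sum_{B\in\B}|w(B)|.
\]
For functions, $\|w\|_\B\le\|w\|_1$. Finally, let $q$ be the empirical distribution of $m$ fresh samples.

\begin{lemma}\label{lem:sample}
With probability at least $9/10$, we have $\|q-f\|_\B\le50k^{-2}$ and
\begin{equation}\label{eq:knots}
f((-\infty,x_j])\ge u_{j-1},\qquad f([x_j,\infty))\ge1-u_{j+1}\qquad\text{for all }0<j<2k.
\end{equation}
\end{lemma}
\begin{proof}
Given the knots, $\mathbb E\|q-f\|_\B\le\sum_B\sqrt{f(B)/m}\le\sqrt{6k/m}=\sqrt6\,k^{-2}$. By Markov's inequality, the first claim fails with probability at most $1/20$.

If the left inequality in~\eqref{eq:knots} fails, then at least $mu_j$ of the first $m$ samples lie in $\{x: f((-\infty,x])<u_{j-1}\}$, a set of mass at most $u_{j-1}$. By Chebyshev's inequality for $\mathrm{Bin}(m,u_{j-1})$, and with $i$ as in~\eqref{eq:gaps}, this has probability at most
\[
\frac{u_{j-1}(1-u_{j-1})}{m(u_j-u_{j-1})^2}\le\frac{i^3/(2k^3)}{k^5\,i^4/(4k^6)}\le\frac2{k^2}.
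\]
The right inequality is symmetric. So~\eqref{eq:knots} fails with probability at most $8/k\le1/20$.
\end{proof}

The rest of the analysis is deterministic and assumes the conclusions of Lemma~\ref{lem:sample}.

\subsection{Approximating Log-concave Functions on the Cells}

Let $g$ be an integrable log-concave function on $D$, not necessarily of mass one, and set
\[
\delta_g=\|g-f\|_\B+k^{-2}.
\]
For $1\le l\le k$, let $K_l=[x_l,x_{2k-l}]$. Half-lines ending at knots are unions of bins, so~\eqref{eq:knots} gives
\begin{equation}\label{eq:tails}
g(D\setminus K_l)\le2u_{l+1}+\delta_g,\qquad \tau_g\ge u_{l-1}-\delta_g\ \text{ on }K_l.
\end{equation}
When $\delta_g\le1/100$, we define the \emph{core} of $g$ to be $K=K_l$ for the least $l$ with $u_{l-1}\ge2\delta_g$. Here $3\le l\le k/2$, so $u_{l+1}\le64u_{l-2}<128\delta_g$. Therefore
\begin{equation}\label{eq:core}
g(D\setminus K)=O(\delta_g),\qquad \tau_g\ge\delta_g\ \text{ on }K.
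\end{equation}

Let $g^\circ$ be the log-linear interpolant of $g$ at the knots, taken to be zero outside $K_1$ and on cells where $g$ vanishes at an endpoint. By log-concavity, $g^\circ\le g$. Call a function \emph{cellwise linear} if it is affine on each cell and zero outside $K_1$; its values at the knots are unrestricted.

\begin{lemma}\label{lem:approx}
There is a cellwise linear $L$ with $0\le L\le g^\circ\le g$ and $\|g-L\|_1=O(\delta_g)$.
\end{lemma}
\begin{proof}
Write $\delta=\delta_g$. If $\delta>1/100$, then $L=0$ works because $\|g\|_1\le1+\delta$. Otherwise, call a cell $I$ \emph{good} if it lies in the core and $g(I)\le2f(I)$. Set $L=g$ at the knots, and $L=0$ at all other points outside the good cells. This costs $O(\delta)$, by~\eqref{eq:core} and because $g(I)>2f(I)$ implies $g(I)<2|g(I)-f(I)|$.

Fix a good cell $I$ with endpoints $a=x_j$ and $b=x_{j+1}$. Put $p=g(I)$ and $v=\min\{u_{j-1},1-u_{j+2}\}$, so that $v\ge2\delta\ge 2k^{-2}$. By~\eqref{eq:knots}, both $g((-\infty,a])$ and $g([b,\infty))$ are at least $v-\delta\ge v/2$. Writing $v=u_i$ with $2\le i<k$, we also get from~\eqref{eq:knots} and~\eqref{eq:gaps} that
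\begin{equation}\label{eq:p}
p\le2(u_{j+2}-u_{j-1})\le 9(i+3)^2/k^3=O(v^{2/3}/k).
\end{equation}
In particular $p/v=O(k^{-1/3})$, so $p\le v/4$.

\smallskip\noindent\emph{The slopes of $1/g$.}
Write $g=e^{-\phi}$. The one-sided derivatives $\alpha=\phi'(a+)$ and $\beta=\phi'(b-)$ are finite, since $g$ has mass on both sides of $I$. The corresponding derivatives of the convex function $1/g=e^\phi$ are $r_a=\alpha/g(a)$ and $r_b=\beta/g(b)$. Hence the intervals $[r_a,r_b]$ of different good cells have disjoint interiors. We claim that
\begin{equation}\label{eq:r}
[r_a,r_b]\subseteq[-4/v,\,4/v].
\end{equation}
By symmetry it suffices to bound $r_b$ from above, and we may assume $\beta>0$. On either domain,
\[
g((b,\infty))\le g(b)\int_0^\infty e^{-\beta t}\,dt=1/r_b .
\]
The point $b$ itself has mass at most $p$: its mass is $0$ on $\R$, and $g(b)\le g(b-1)\le p$ on $\Z$. Thus $1/r_b\ge v/2-p\ge v/4$, which proves~\eqref{eq:r}.

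\smallskip\noindent\emph{The error on one cell.}
Reflecting if necessary, assume $g(a)\ge g(b)$. The chord slope $s=(\phi(b)-\phi(a))/(b-a)$ then satisfies $s\ge0$ and $\alpha\le s\le\beta$. For $x=b-t\in I$, define $L(x)=g(b)(1+st)$. We have
\[
0\le L(x)\le g(b)e^{st}=g^\circ(x)\le g(x)\le g(b)e^{\beta t},
\]
and therefore
\[
1-L(x)/g(x)\le1-(1+st)(1-\beta t)\le(\beta-s)t+(\beta t)^2.
\]
The set $[x,b)$ has measure $t$ and $g\ge g(b)$ on it, so $t\le p/g(b)$. Also $s/g(b)\ge s/g(a)\ge r_a$. It follows that $(\beta-s)t\le p(r_b-r_a)$ and $\beta t\le pr_b\le4p/v$. Multiplying by $g(x)$ and integrating over $I$ gives
\begin{equation}\label{eq:cell}
\|g-L\|_1^I\le p^2(r_b-r_a)+16p^3/v^2.
\end{equation}

\smallskip\noindent\emph{Summing over the cells.}
By~\eqref{eq:p}, the last term of~\eqref{eq:cell} is $O(k^{-3})$, and there are fewer than $2k$ cells. For the first term, \eqref{eq:p} gives $p^2=O(k^{-2})\,v^{4/3}$, and~\eqref{eq:r} gives $v\le\min\{1,4/|r|\}$ for every $r\in[r_a,r_b]$. As these intervals do not overlap,
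\[
\sum_{I\text{ good}}p^2(r_b-r_a)\le O(k^{-2})\int_{-\infty}^\infty\min\{1,4/|r|\}^{4/3}\,dr=O(k^{-2}).
\]
So the good cells contribute $O(k^{-2})=O(\delta)$ in total.
\end{proof}

Since the cells do not depend on $g$, we can now compare two log-concave functions through their bin masses.

\begin{proposition}\label{prop:bins}
Any integrable log-concave functions $g,h$ on $D$ satisfy $\|g-h\|_1=O(\delta_g+\delta_h)$.
\end{proposition}
\begin{proof}
We first show that $\|L\|_1\le6\|L\|_\B$ for every cellwise linear $L$. Knots and one-point cells contribute equally to the two norms. In any other cell $I$, the halves $B,B'$ have measure at least $|I|/3$, and their centroids $c,c'$ are $|I|/2$ apart. Every point of $I$ is within $|I|$ of both centroids, so $|L|\le2|L(c)|+2|L(c')|$ on $I$. Since $L(B)=|B|L(c)$ and $L(B')=|B'|L(c')$, we get $\|L\|_1^I\le6|L(B)|+6|L(B')|$, as required.

Apply this to the difference of the approximations to $g$ and $h$ from Lemma~\ref{lem:approx}. It gives $\|g-h\|_1\le6\|g-h\|_\B+O(\delta_g+\delta_h)$, and $\|g-h\|_\B\le\delta_g+\delta_h$.
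\end{proof}

\subsection{Main Algorithm}

Let $Q=K_{k/2}$; almost surely $|Q|>0$. The \emph{grid} consists of the $O(k^3\log k)$ points
\[
\bigl(x_j,\ i/k^2-\ln|Q|\bigr),\qquad 0<j<2k,\quad i\in\Z,\quad |i|\le3k^2\ln k.
\]
A \emph{chain} is a polygonal path through one or more grid points, with strictly increasing first coordinates and non-increasing slopes. It is the graph of a concave function $\psi$ on a closed interval, its \emph{span}. We identify it with the log-concave function on $D$ that equals $e^\psi$ on the span and $0$ elsewhere.

\begin{lemma}\label{lem:round}
If $g\in\LC(D)$ and $\delta_g\le1/100$, then some chain $h^*$ has $\|g-h^*\|_1=O(\delta_g)$.
\end{lemma}
\begin{proof}
Let $M=\sup g$. Since $u_{k/2\pm1}\to1/16$ as $k\to\infty$, \eqref{eq:tails} gives $g(Q)\ge1/2$ and $\tau_g\ge1/20$ on $Q$. By Lemma~\ref{lem:height}, $M/20\le g\le M$ on $Q$, so $1/2\le M|Q|\le20$. The same lemma and~\eqref{eq:core} now show that $k^{-2}/2\le g(x)|Q|\le20$ at every knot $x$ of the core $K$.

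For each such knot we can therefore round $(x,\ln g(x))$ down to a grid point, moving it by at most $k^{-2}$. The least concave majorant $\psi$ of the rounded points defines a chain $h^*$ with span $K$. The function $\ln g^\circ$ is also a concave majorant, so $\psi\le\ln g^\circ$. In the other direction, $\psi\ge\ln g^\circ-k^{-2}$ holds at the knots of $K$. It then holds between them, where $\psi$ is concave and $\ln g^\circ$ is affine. By~\eqref{eq:core} and Lemma~\ref{lem:approx},
\[
\|g-h^*\|_1\le g(D\setminus K)+\|g-g^\circ\|_1+k^{-2}=O(\delta_g).\qedhere
\]
\end{proof}

Define the \emph{cost} of a chain $h$ to be $\|h-q\|_\B$. The algorithm looks for a cheapest chain.

\begin{center}
\fbox{\parbox{0.94\linewidth}{
{\bf Algorithm} {\tt Fit-Histogram}\\
Input: $2k^5$ samples from $f$.\\
Output: a density $\hat h\in\LC(D)$.
\begin{enumerate}
\item Compute the knots, the bin masses $q(B)$ and the grid. At each grid point $P$, store the one-point chain $P$.
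\item Scan all segments $PP'$ between grid points, with $P$ strictly to the left of $P'$, in order of non-increasing slope. For each, append $P'$ to a copy of the chain stored at $P$. If the result is cheaper than the chain stored at $P'$, store it there instead.
\item Let $h$ be the cheapest stored chain. Return $\hat h=h/\|h\|_1$, or the uniform density on $Q$ if $\|h\|_1=0$.
\end{enumerate}
}}
\end{center}

\begin{lemma}\label{lem:dp}
The algorithm runs in time $O(k^7\log^2k)$, and $h$ is a chain of minimum cost.
\end{lemma}
\begin{proof}
Each bin is either inside the span of a chain or disjoint from it, so the cost of any chain $h$ is
\[
1+\sum_{B\subseteq\mathrm{span}(h)}\bigl(|h(B)-q(B)|-q(B)\bigr).
\]
Appending a segment from $(x,y)$ to $(x',y')$ adds the terms with $B\subseteq(x,x']$, and these depend only on the segment.

Stored paths use only segments already scanned, so appending the current segment keeps the slopes non-increasing. Hence all stored paths are chains. Now let $P_0,\dots,P_t$ be an optimal chain. After deleting redundant vertices its slopes strictly decrease, so its segments are scanned from left to right. By induction on $i$, once $P_{i-1}P_i$ has been scanned, the chain stored at $P_i$ costs no more than $P_0,\dots,P_i$. Thus $h$ is optimal.

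There are $O(k^6\log^2k)$ segments. Each takes $O(k)$ time, because every $h(B)$ is the integral of an exponential or a geometric sum. Sorting the samples and the segments takes less time than this scan.
\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run {\tt Fit-Histogram}. With probability at least $9/10$, the conclusions of Lemma~\ref{lem:sample} hold. Put $\eta=\opt+k^{-2}$, and fix $g\in\LC(D)$ with $\dtv(f,g)\le\eta$, so that $\delta_g\le3\eta$. We show that $\dtv(\hat h,f)=O(\eta)$. This is trivial if $\eta>1/300$. Otherwise Lemma~\ref{lem:round} supplies a chain $h^*$, and Lemma~\ref{lem:dp} gives
\[
\|h-q\|_\B\le\|h^*-q\|_\B\le\|h^*-g\|_1+\|g-f\|_1+\|f-q\|_\B=O(\eta).
\]
Hence $\delta_h=O(\eta)$, and Proposition~\ref{prop:bins} yields $\|h-g\|_1=O(\eta)$. In both cases of Step~3,
\[
\|\hat h-h\|_1=\bigl|1-\|h\|_1\bigr|\le\|g-h\|_1 .
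\]
The triangle inequality now gives $\dtv(\hat h,f)=O(\opt+k^{-2})$.

A large enough $k=\Theta(\eps^{-1/2})$ makes this at most $O(\opt)+\eps$. The sample size is $n=2k^5=O(\eps^{-5/2})$, and the running time is $O(k^7\log^2k)=\widetilde O(n^{7/5})$.
\end{proof}

We remark that the masses $h(B)$ need not be evaluated exactly. Relative errors of $k^{-2}$ change the cost of a chain $h$ by at most $k^{-2}\|h\|_1\le k^{-2}(1+\|h-q\|_\B)$, which affects only the constants above.

\section{Discussion and Future Directions}\label{sec:disc}

Lemma~\ref{lem:sample} and Proposition~\ref{prop:bins} reduce robust proper learning, in time $O(n\log n)$, to a deterministic problem on $O(k)=O(n^{1/5})$ numbers. The problem is to minimize $\|h-q\|_\B$ over log-concave $h$, up to a constant factor and an additive $O(k^{-2})$. We chose the plainest solution we know. Any solution running in time $\widetilde O(k^5)$ would give the near-linear time learner asked for in~\cite{DKS16}. Our argument does not address their question about mixtures, because the reciprocal of a mixture of log-concave densities need not be convex.

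\end{document}
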